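# Towards a Simple Analysis of Sparse Federated Adam via a First-order Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Adam with a shared sparse mask (FedAdam-SSM) applies one mask to the updates of the model and of both moment estimates. Its design rests on a theorem of Deng et al. that bounds the deviation of each local model from centralized Adam. The existing proof expands the difference of two Adam quotients to reach a second-order recursion, and treats the first local step separately. We prove the theorem with the same constants from one Lipschitz estimate and one scalar first-order recursion. The proof covers every mask and every learning rate. We also derive the two accompanying convergence bounds in a few lines, without a descent argument. These two bounds need a restriction on the learning rate: we prove them for all $\eta\le 2.9$ and show that they can fail for every $\eta>3$.

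## I. Introduction

In federated learning (FL), devices train on their own data and a server combines the results. If the devices run Adam [2] and synchronize its state, each of them must upload three vectors per round. FedAdam-SSM, due to Deng et al. [1], lowers this cost by keeping only $k$ coordinates of each vector, at the same positions in all three.

Choosing these positions requires knowing how the three sparsification errors affect later training. The main theorem of [1, Theorem 1] addresses this question. It bounds the distance from a local model to a centralized Adam trajectory by a weighted sum of the three errors and an additive term. Its proof has two laborious parts. 1) *Quotient expansion.* The difference of two Adam directions is expanded so that the directions of the previous step reappear, which creates several remainders with nested square roots. 2) *Initialization.* The resulting recursion has order two, so a second expansion is needed to start it.

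Both parts can be avoided by measuring the gaps between the moment estimates, whose updates are linear. Our contributions are the following.

1. **Deviation bound.** We give a short, self-contained proof of [1, Theorem 1] with its original constants. The Adam quotient is estimated once, and that estimate serves every local step.
2. **Convergence analysis.** We obtain the inequalities of [1, Theorems 2 and 3] by comparing their right-hand sides with the gradient bound.
3. **Scope of the statements.** Two examples show that the deviation bound needs an expectation when only the noise variance is bounded, and that the convergence bounds need a restriction on the learning rate.

Section II discusses earlier work, and Section III fixes the setting. Sections IV and V state the deviation and convergence bounds, and Section VI concludes. All proofs are in the supplementary material at the end.

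## II. Significance and Related Work

Three groups of results bear on our argument.

### A. Deviation from Centralized Training

Wang et al. [3] analyzed FL by comparing it with a centralized trajectory that restarts in each round. Liu et al. [4] extended this comparison to momentum, obtaining a bound in terms of the roots of a quadratic. The bound in [1] has a similar form, and it also accounts for second moments and sparsification. Its proof is the only earlier one that we know of.

### B. Stability of Adaptive Optimizers

Tracking the distance between two runs is the basis of the stability analysis of Hardt et al. [5]. The technique closest to ours is that of Nguyen et al. [6]. For Adam with $\beta_1=0$, they derived coupled inequalities for the model gap and the second-moment gap, and controlled them through a matrix norm. Related estimates for the Adam quotient appear in [7] and [8]. The Lipschitz estimate and the coupled inequalities in the first step of our proof are therefore standard tools.

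### C. Bounded Gradients and Growth Conditions

Globally bounded gradients are known to conflict with strong convexity [9], and the Polyak–Łojasiewicz (PŁ) condition implies quadratic growth [10]. Our treatment of the PŁ case uses an elementary version of this conflict.

The statements and constants below come from [1], as do the two preliminary bounds on the moments and on the gradient gap, which we reprove. What we add is a reduction of the coupled inequalities to one scalar recursion that fits the constants of [1] for all parameter values. This replaces Lemmas 3 and 4 of the supplement to [1], which carry most of the original proof.

## III. Preliminaries and Background

### A. FedAdam

Device $n\in\{1,\dots,N\}$ holds a finite dataset $\mathcal D_n$. Let $F_n$ be the average of the sample losses $f(\cdot,\xi)$ over $\mathcal D_n$, and let $F$ be their average over all the data. At each local step, the device draws a fresh uniform mini-batch of size $\tilde D_n$, with or without replacement. Its average loss is denoted by $\tilde F_n$. Norms are Euclidean unless marked otherwise, and arithmetic on vectors is coordinatewise.

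Fix $\eta,\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$; the constants of [1] are undefined at $\beta_2=0$. An Adam step with gradient $g^l\in\mathbb R^d$ is

$$
m^{l+1}=\beta_1m^l+(1-\beta_1)g^l,\qquad
v^{l+1}=\beta_2v^l+(1-\beta_2)(g^l)^2,\qquad
w^{l+1}=w^l-\frac{\eta\,m^{l+1}}{\sqrt{v^{l+1}+\epsilon}}.
\tag{1}
$$

### B. FedAdam-SSM

Training starts from $(W^0,M^0,V^0)$ with $M^0=V^0=0$. In round $t$, device $n$ starts at $(W^t,M^t,V^t)$ and takes $L$ steps (1) with gradients $\nabla\tilde F_n(w_n^{l,t})$. This produces the states $(w_n^{l,t},m_n^{l,t},v_n^{l,t})$ and the update $\Delta W_n^t=w_n^{L,t}-W^t$.

The device then picks a mask $S_n^t\in\{0,1\}^d$ with $k=\alpha d$ ones, by any rule. With $\pi_n=\tilde D_n/\sum_i\tilde D_i$, the sparse and non-sparse aggregates are

$$
W^{t+1}=W^t+\sum_n\pi_n\,S_n^t\odot\Delta W_n^t,\qquad
\breve W^{t+1}=W^t+\sum_n\pi_n\,\Delta W_n^t.
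\tag{2}
$$

The same definitions, with the same mask, apply to $M$ and $V$. Updates with index $t=-1$ are zero, and the two aggregates coincide at $t=0$.

The centralized trajectory $(\check w^{l,t},\check m^{l,t},\check v^{l,t})$ starts at $(\breve W^t,\breve M^t,\breve V^t)$ and follows (1) with gradients $\nabla F(\check w^{l,t})$.

## IV. Deviation from Centralized Adam

We work under the hypotheses of [1], with $\rho,G>0$.

**Assumption 1 (Smoothness).** Each $\nabla F_n$ is $\rho$-Lipschitz.

**Assumption 2 (Bounded gradients).** For all $w$ and $\xi$, $\|\nabla f(w,\xi)\|_\infty\le G$.

**Assumption 3 (Bounded variances).** For all $n$ and $w$, and for $\xi$ uniform on $\mathcal D_n$,

$$
\mathbb E\|\nabla f(w,\xi)-\nabla F_n(w)\|^2\le\sigma_l^2,\qquad
\|\nabla F_n(w)-\nabla F(w)\|\le\sigma_g.
$$

Averaging over a mini-batch divides the variance by at least $\tilde D_n$. Hence Jensen's inequality gives

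$$
\mathbb E\|\nabla\tilde F_n(w)-\nabla F_n(w)\|\le\sigma_l/\sqrt{\tilde D_n}.
\tag{3}
$$

To write the constants of [1] compactly, put

$$
a=\frac{\eta}{\sqrt\epsilon},\qquad
b=\frac{\eta\sqrt d\,G}{2\epsilon^{3/2}},\qquad
c=\frac{\eta dG^2}{\epsilon^{3/2}},\qquad
s_n=\frac{\sigma_l}{\sqrt{\tilde D_n}}+\sigma_g,
$$

$$
\lambda=(1-\beta_1)a+(1-\beta_2)c,\qquad
\kappa=(1-\beta_1)\big(a+(1-\beta_2)c\big).
$$

The parameters $\phi,\psi,\chi$ of [1] are then

$$
\phi=\frac{\beta_1}{\sqrt{\beta_2}},\qquad
\psi=1+\phi+\rho\kappa,\qquad
\chi=\kappa s_n+cG\Big[2\beta_1\big(\beta_2^{-1/2}-1\big)\Big(1+\frac{\epsilon}{G^2}\Big)+(1-\beta_1)\beta_2\Big].
$$

Let $r_\pm=\frac12\big(\psi\pm\sqrt{\psi^2+4\phi}\big)$ and $U_l=(r_+^l-r_-^l)/(r_+-r_-)$. Let $\mathbb E_t$ denote expectation conditional on the history at the start of round $t$.

**Theorem 1 ([1, Theorem 1]).** *Under Assumptions 1–3, for all $n$, $t$ and $0\le l\le L$,*

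$$
\mathbb E_t\|w_n^{l,t}-\check w^{l,t}\|
\le\Gamma_l\|W^t-\breve W^t\|+\Lambda_l\|M^t-\breve M^t\|+\Theta_l\|V^t-\breve V^t\|+\Phi_l
\tag{4}
$$

$$
\le\sum_i\pi_i\Big(\Gamma_l\|\bar S_i\odot\Delta W_i^{t-1}\|+\Lambda_l\|\bar S_i\odot\Delta M_i^{t-1}\|+\Theta_l\|\bar S_i\odot\Delta V_i^{t-1}\|\Big)+\Phi_l,
\tag{5}
$$

*where $\bar S_i=1-S_i^{t-1}$ and*

$$
\Gamma_l=U_{l+1}-\big(\phi-\beta_1(1-\beta_2)\rho c\big)U_l,\qquad
\Lambda_l=\beta_1aU_l,\qquad
\Theta_l=\beta_2bU_l,
$$

$$
\Phi_l=\lambda s_nU_l+\frac{\chi}{1-\psi-\phi}\left(1+\frac{(1-r_+)r_-^l-(1-r_-)r_+^l}{r_+-r_-}\right).
$$

*If (3) holds for every mini-batch without the expectation, then the conclusion holds for every realization without $\mathbb E_t$.*

*Proof.* See Section VII.

**Remark 1.** The statement in [1] needs two clarifications.

1. Its display for $\Theta$ omits the minus sign between $r_+^l$ and $r_-^l$. The resulting product is negative for odd $l$ when $\beta_1>0$. The supplement to [1] works with the difference, and so do we.
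2. No expectation is printed in [1], whose proof uses (3) as if it held for every mini-batch. Theorem 1 covers both that reading and the reading in expectation. The next proposition shows that one of the two is needed.

**Proposition 1.** *Under Assumptions 1–3 alone, (4) with $\mathbb E_t$ deleted can fail with positive probability.*

*Proof.* See Section X.

## V. Convergence Analysis

The two convergence bounds of [1] share a remainder term. With $\zeta=(\eta\rho+2)(1-\alpha)+\eta\rho-1$, it equals

$$
\begin{aligned}
R={}&\frac{2\eta\zeta G^2dL^2}{\epsilon}+6\sum_n\pi_ns_n^2\\
&+6G^2d\left[\Big(L-\frac{\beta_2(1-\beta_2^L)}{1-\beta_2}\Big)\frac{G^4dL}{4\epsilon^3}+\frac{L^2}{\epsilon}+\frac{4\beta_1(1-\beta_1^L)}{\epsilon(1-\beta_1)^2}+1+\frac{\rho^2L^2}{3\epsilon}\right].
\end{aligned}
$$

**Theorem 2 (Non-convex case; cf. [1, Theorem 2]).** *Let Assumptions 1–3 hold and let $\eta\zeta\ge-2.9$. Then every realization satisfies*

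$$
\frac1T\sum_{t=0}^{T-1}\|\nabla F(W^t)\|^2\le dG^2\le\frac{2\big(F(W^0)-F(W^T)\big)}{\eta T}+R.
\tag{6}
$$

*Proof.* See Section VIII.

**Remark 2.** The bound of [1] is the outer inequality in (6). Our condition holds whenever $\eta\le2.9$, because $\zeta\ge-1$. It also holds for every $\eta$ if $\alpha\le1/2$. No restriction is printed in [1], but the local drift estimate there drops a factor $\eta^2$, which presupposes $\eta\le1$.

**Assumption 4 (PŁ condition).** $F$ attains its minimum $F^*$, and for some $\mu>0$ we have $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ on all of $\mathbb R^d$.

**Theorem 3 (PŁ case; cf. [1, Theorem 3]).** *Under Assumptions 1–4, the inequality*

$$
F(W^T)-F^*\le(1-\eta\mu)^T\big(F(W^0)-F^*\big)+\frac{R}{2\mu}
\tag{7}
$$

*holds if and only if $R\ge0$. In particular, it holds for all $\eta\le3$.*

*Proof.* See Section IX.

**Proposition 2.** *For each $\eta>3$, there is an instance satisfying Assumptions 1–4 in which both (7) and the outer inequality in (6) fail.*

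*Proof.* See Section X.

**Remark 3.** These two bounds do not by themselves establish convergence. The right-hand side of (6) never falls below the a priori bound $dG^2$, and the hypotheses of Theorem 3 force $F$ to be constant. We make no claim about the asymptotic rates asserted in [1, Propositions 2 and 3]. We also have not determined exactly when the outer inequality in (6) holds for $\eta\zeta<-2.9$.

## VI. Conclusion

We have proved the deviation bound for FedAdam-SSM, with its original constants, by tracking the gaps between moment estimates through one first-order recursion. We have also reduced the two convergence bounds to the bounded gradient assumption. A natural next step is to find a convergence bound for this algorithm whose remainder vanishes with the learning rate.

---

# Supplementary Material

## VII. Proof of Theorem 1

Fix $n$ and $t$ and drop these indices. Write $g^l=\nabla\tilde F_n(w^l)$ and $\check g^l=\nabla F(\check w^l)$, and set

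$$
x_l=\mathbb E_t\|w^l-\check w^l\|,\quad
p_l=a\,\mathbb E_t\|m^l-\check m^l\|,\quad
q_l=b\,\mathbb E_t\|v^l-\check v^l\|,\quad
h_l=b\,\mathbb E_t\|(g^l)^2-(\check g^l)^2\|.
$$

For the last sentence of the theorem, delete $\mathbb E_t$ throughout.

**Step 1: One Adam step.** In each coordinate, both (1) and (2) update the moments by convex combinations. Hence all moment pairs stay in the rectangle $[-G,G]\times[0,G^2]$. On this rectangle, the partial derivatives of $\eta m/\sqrt{v+\epsilon}$ in $m$ and $v$ are at most $a$ and $b$ in absolute value.

Passing from $g^l$ to $\check g^l$ through $\nabla F_n(w^l)$ and $\nabla F_n(\check w^l)$ gives $\mathbb E_t\|g^l-\check g^l\|\le\rho x_l+s$, by (3) and Assumptions 1 and 3. Subtracting the two copies of (1) therefore yields

$$
\begin{aligned}
x_{l+1}&\le x_l+p_{l+1}+q_{l+1},\\
p_{l+1}&\le\beta_1p_l+(1-\beta_1)a(\rho x_l+s),\\
q_{l+1}&\le\beta_2q_l+(1-\beta_2)h_l.
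\end{aligned}
\tag{8}
$$

Factoring the difference of squares and using $2Gb\le c$ gives the first bound below. The other two follow from $b\sqrt d\,G^2\le cG$:

$$
h_l\le c(\rho x_l+s),\qquad h_l\le cG,\qquad q_l\le cG.
\tag{9}
$$

**Step 2: One scalar recursion.** Let $z_l=\max\{x_l,\,p_l+q_l\}$, so that $z_{l+1}\le x_l+p_{l+1}+q_{l+1}$. At $l=0$, (8) and (9) give

$$
z_1\le(1+\rho\lambda)x_0+\beta_1p_0+\beta_2q_0+\lambda s.
\tag{10}
$$

For later steps, split both terms in the last line of (8) with weights $\beta_1$ and $1-\beta_1$:

$$
q_{l+1}\le\beta_1\beta_2q_l+(1-\beta_1)(1-\beta_2)h_l+\big[\beta_1(1-\beta_2)h_l+(1-\beta_1)\beta_2q_l\big].
$$

The bracket is at most $\chi-\kappa s$, because $h_l,q_l\le cG$ and $1-\beta_2\le2(\beta_2^{-1/2}-1)$. Outside the bracket, use $\beta_2\le1$ in the first term and $h_l\le c(\rho x_l+s)$ in the second. Adding $x_l$ and the bound on $p_{l+1}$, we obtain

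$$
z_{l+1}\le(1+\rho\kappa)x_l+\beta_1(p_l+q_l)+\chi\le\psi z_l+\chi,
\tag{11}
$$

where the last inequality uses $\beta_1\le\phi$.

**Step 3: Comparison with the stated bound.** The numbers $r_\pm$ solve $r^2=\psi r+\phi$. Thus $\Gamma_l,\Lambda_l,\Theta_l$ satisfy $Y_{l+1}=\psi Y_l+\phi Y_{l-1}$, and $\Phi_l$ satisfies the same recurrence with $\chi$ added. Since $U_0=0$, $U_1=1$ and $U_2=\psi$, their initial values are

$$
(\Gamma_0,\Lambda_0,\Theta_0,\Phi_0)=(1,0,0,0),\qquad
(\Gamma_1,\Lambda_1,\Theta_1,\Phi_1)=(1+\rho\lambda,\ \beta_1a,\ \beta_2b,\ \lambda s).
$$

In particular, all four sequences are nonnegative.

Let $X_l$ be the right-hand side of (4). Then $X_0=x_0$, $X_1$ is the right-hand side of (10), and $X_{l+1}\ge\psi X_l+\chi$ for $l\ge1$. By (10), (11) and induction, $x_l\le z_l\le X_l$ for $l\ge1$. This proves (4).

Finally, (2) gives $\breve W^t-W^t=\sum_i\pi_i\bar S_i\odot\Delta W_i^{t-1}$, and likewise for $M$ and $V$. The triangle inequality gives (5). ∎

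## VIII. Proof of Theorem 2

The first inequality in (6) follows from Assumption 2. For the second, put $u=L/\sqrt\epsilon$. Every term in the bracket defining $R$ is nonnegative, since $\sum_{j=1}^L\beta_2^j\le L$. Keeping only $L^2/\epsilon$ and $1$ from that bracket gives

$$
R\ge dG^2\big((6+2\eta\zeta)u^2+6\big).
\tag{12}
$$

Since $|m|\le G$ and $v\ge0$ in each coordinate (Step 1 above), a round moves each coordinate of $W$ by at most $\eta Gu$. Hence

$$
F(W^T)-F(W^0)\le G\|W^T-W^0\|_1\le\eta T\,dG^2u.
$$

For $\eta\zeta\ge-2.9$, the right-hand side of (6) is therefore at least

$$
dG^2\Big(\frac{u^2}{5}-2u+6\Big)=dG^2\Big(1+\frac{(u-5)^2}{5}\Big)\ge dG^2.\qquad∎
$$

## IX. Proof of Theorem 3

Let $H=F-F^*$. Assumptions 2 and 4 give $0\le H\le dG^2/(2\mu)$. The gradient of $F$ is $\rho$-Lipschitz, being an average of the $\nabla F_n$. A gradient ascent step therefore satisfies

$$
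H\big(w+\nabla F(w)/\rho\big)\ge H(w)+\frac{\|\nabla F(w)\|^2}{2\rho}\ge\Big(1+\frac\mu\rho\Big)H(w).
$$

Taking suprema gives $\sup H\ge(1+\mu/\rho)\sup H$, so $H\equiv0$. Thus (7) reads $0\le R/(2\mu)$. For $\eta\le3$, this follows from (12) and $\zeta\ge-1$. ∎

## X. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $d=N=\tilde D_1=1$ and $W^0=0$. Use $J$ samples, of which two have losses $\sin w$ and $-\sin w$ and the rest have zero loss. Then $F\equiv0$, and Assumptions 1–3 hold with $G=\rho=1$, $\sigma_g=0$ and $\sigma_l^2=2/J$.

At $t=0$ and $l=1$, the right-hand side of (4) is $\lambda\sqrt{2/J}$. With probability $2/J$, the deviation equals $\eta(1-\beta_1)/\sqrt{1-\beta_2+\epsilon}$. This exceeds the bound for large $J$. ∎

*Proof of Proposition 2.* Take the zero loss and $d=N=L=k=1$, with $\beta_1=\sigma_l=\sigma_g=0$ and $G=\rho=\epsilon$. Assumptions 1–4 hold, and both inequalities reduce to $R\ge0$. For fixed $\eta>3$, however,

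$$
\frac{R}{G^2}=\frac{6-2\eta}{\epsilon}+2\eta^2+6+\Big(2+\frac32(1-\beta_2)\Big)\epsilon
$$

is negative for all sufficiently small $\epsilon$. ∎
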